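# Error-Correcting Structure Learning for Bounded-Degree Bayesian Networks: Θ(log log n) Wrong Edges under Independent Test Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a Bayesian network can be learned from conditional independence (CI) tests when a constant fraction of them are wrong. In our model every test has one fixed answer, which is wrong independently with probability at most $1/2-\gamma$ for a known constant $\gamma>0$. For networks with $n$ nodes, at most $d$ parents per node and bounded degree, we give a polynomial-time algorithm. With high probability its output has, up to Markov equivalence, the true parents at every node outside an ancestral set of $O(\log\log n)$ nodes. For $d\ge2$ and a degree bound of at least $2d$ this is optimal: in the worst case every learner gets $\Omega(\log\log n)$ edges wrong, even if it reads all tests. In the same setting, condition sets of size at most $d$ force $\Omega(n)$ wrong edges, whereas size $d+1$ allows $O(\log n)$. If an adversary instead falsifies up to $t$ tests for every pair of nodes, then for large $t$ and condition sets of size at most $d+c$, with $c\ge1$ fixed, the optimal number of wrong edges is $\Theta(\min\{n,t^{1/c}\})$.

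## 1 INTRODUCTION

Constraint-based algorithms build a Bayesian network (BN) from the answers to CI tests, and are usually analyzed under the assumption that all answers are right. Wrong answers are a long-standing concern, because edge direction can turn one mistake into many [Spirtes et al., 2000]. Yehezkel and Lerner [2005] measure the *stability* of an algorithm by the number of structural errors that test errors cause. Their recursive autonomy identification (RAI) algorithm seeks stability through small condition sets and decomposition into autonomous sub-structures, but they prove no bound. Both RAI and the PC algorithm delete an edge after a single answer of independence, so they lose each true edge with probability at least the error rate.

Later methods exploit the redundancy among tests. They compare separating sets [Ramsey et al., 2006; Colombo and Maathuis, 2014], reason over the independence axioms [Bromberg and Margaritis, 2009], or minimize conflicts [Hyttinen et al., 2014]. Faller and Janzing [2025] study which redundant tests can reveal and correct errors. The closest work is by Harviainen et al. [2026], who ask for exact identification from an oracle with a bounded number of errors, and show that one error can make a sparse BN unidentifiable. To our knowledge, no published result bounds the structural error of BN learning when a constant fraction of the answers are wrong. We study this regime with errors that cannot be removed by repeating a test, as in noisy sorting without resampling [Braverman and Mossel, 2008].

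We show that almost all of the structure survives, and that the damage can be confined to a small autonomous sub-structure at the top of the network. Table 1 lists the results. Section 2 defines the model, Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 discusses the limitations.

**Table 1.** Worst-case expected number of wrong edges for at most $d$ parents and degree at most $\Delta$. The parameters $d\ge2$, $\Delta\ge2d$, $c\ge1$ and $0<\gamma<1/2$ are fixed, and $t$ exceeds a constant. All upper bounds are attained in polynomial time.

| Test errors | Largest condition set | Upper bound | Lower bound |
|---|---|---|---|
| independent | $d$ | $O(n)$ | $\Omega(n)$ |
| independent | $d+c$ | $O((\log n)^{1/c})$ | $\Omega((\log n)^{1/(c+3)})$ |
| independent | unrestricted | $O(\log\log n)$ | $\Omega(\log\log n)$ |
| $t$ per pair, adversarial | $d+c$ | $O(\min\{n,t^{1/c}\})$ | $\Omega(\min\{n,t^{1/c}\})$ |

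## 2 PRELIMINARIES

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ nodes, with at most $d$ parents per node. We write $\mathbf{Pa}(Y)$ for the parents of $Y$ and $\mathbf{ND}(Y)$ for its non-descendants. Every node counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members, so it induces an autonomous sub-structure in the sense of Yehezkel and Lerner [2005].

A *test* $(X,Y\mid\mathbf S)$ has *endpoints* $X,Y$ and *order* $|\mathbf S|$. Its correct answer is "independent" exactly when $\mathbf S$ d-separates $X$ and $Y$ in $G$, written $X\perp Y\mid\mathbf S$. This corresponds to a faithful distribution without hidden variables. We use four standard facts [Lauritzen, 1996; Verma and Pearl, 1990].

* **F1.** For $X\notin\mathbf{Pa}(Y)\cup\{Y\}$, we have $X\perp Y\mid\mathbf{Pa}(Y)$ if and only if $X\in\mathbf{ND}(Y)$.
* **F2.** If $X\perp Y\mid\mathbf P$ for all $X\in\mathbf R$, then $X\perp Y\mid\mathbf P\cup\mathbf W$ for all $X\in\mathbf R$ and $\mathbf W\subseteq\mathbf R\setminus\{X\}$.
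* **F3.** $X\perp Y\mid\mathbf S$ if and only if $\mathbf S$ separates $X$ from $Y$ in the moral graph of the ancestors of $\{X,Y\}\cup\mathbf S$. We call this the moral graph *of the test*.
* **F4.** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same V-structures.

**Definition 1:** The answers are *$(\gamma,t)$-noisy* if they arise as follows. First, each correct answer is flipped independently, with a probability that may depend on the test and is at most $1/2-\gamma$. Then an adversary who sees everything changes at most $t$ answers for each pair of endpoints. The answers are then fixed, so repeating a test gives nothing new.

The case $t=0$ is purely random, and the case $\gamma=1/2$ is purely adversarial.

**Definition 2:** The *$h$-top* of $G$ is $\mathbf A_h=\{Y:|\mathbf{ND}(Y)|<h\}$.

The $h$-top is ancestral, because a parent has fewer non-descendants than its child. It has at most $h$ nodes, because its last node in a topological order has all the others as non-descendants.

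**Definition 3:** A DAG $H$ with at most $d$ parents per node is *$h$-accurate* if it is Markov equivalent to a DAG $H'$ in which $\mathbf A_h$ is ancestral and every node outside $\mathbf A_h$ has the same parents as in $G$.

A *wrong edge* is an extra or missing edge of the skeleton. An arrow of $H$ is *compelled* if all DAGs equivalent to $H$ share it. Comparing $H'$ with $G$ gives the following consequences of $h$-accuracy.

1. There are at most $2dh$ wrong edges, all inside $\mathbf A_h$.
2. Every V-structure of $G$ with a parent outside $\mathbf A_h$ is a V-structure of $H$.
3. Every compelled arrow of $H$ with an endpoint outside $\mathbf A_h$ is an arrow of $G$. Thus edge direction creates no false causal claim outside the top.
4. If $G$ has more than $h$ parentless nodes, then $\mathbf A_h$ is empty and $H$ is equivalent to $G$.

Some loss at the top is unavoidable. Let $X\to Z\leftarrow Y$ be followed by a directed path from $Z$ through all other nodes. By F3, adding $X\to Y$ changes just one correct answer, yet it leaves no arrow compelled.

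## 3 REDUNDANT AUTONOMY CERTIFICATION

An individual test cannot always be corrected, as this example shows. The statement that $Y$ is independent of an entire large set given $\mathbf P$ can be corrected, by padding the condition set with members of that set and taking majorities. The useful set is $\mathbf{ND}(Y)$, which is unknown and may be a tiny part of the network. The redundant autonomy certification (RAC) algorithm obtains it from the corresponding sets of the children of $Y$. It therefore works from descendants to ancestors, in the opposite direction to RAI.

### 3.1 THE RAC ALGORITHM

The algorithm receives $d$, a degree bound $\Delta$, and positive integers $c,q,L$ with $\binom qc\ge L$. For each node $Y$ and set $\mathbf P$ of at most $d$ other nodes, it keeps a set $\mathbf N(Y,\mathbf P)$ of nodes certified to be independent of $Y$ given $\mathbf P$.

If $X\in\mathbf N(Y,\mathbf P)$, we call the pair $\{X,Y\}$ *separated* and every member of $\mathbf P$ *marked* for that pair. The undirected graph $K$ joins the pairs that are not separated. Figure 1 shows the algorithm. Stage B adapts the sink elimination of Dor and Tarsi [1992].

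---

**Function** Query$(Y,\mathbf P,\mathbf R)$, where $|\mathbf R|>q$ and $\mathbf R$ is disjoint from $\mathbf P\cup\{Y\}$

1. For every $X\in\mathbf R$, take the first $L$ subsets $\mathbf W\subseteq\mathbf R\setminus\{X\}$ of size $c$, in a fixed order, and read the tests $(X,Y\mid\mathbf P\cup\mathbf W)$. These $L$ answers form a *vote*.
2. Accept if every vote has a majority for independence.

**Main function** $H$ = RAC

**A. Certifying.** Start with all sets $\mathbf N$ empty. Perform $n$ rounds, each using $\mathbf N$ and $K$ as they stood at its start.

1. Enumerate all choices of:
   * a node $Y$;
   * disjoint sets $\mathbf P,\mathbf C\subseteq\mathbf V\setminus\{Y\}$ with $|\mathbf P|\le d$ and $|\mathbf P|+|\mathbf C|\le\Delta$, such that every $Z\in\mathbf C$ has at most $\Delta$ neighbors in $K$;
   * for each $Z\in\mathbf C$, a set $\mathbf P_Z$ of at most $d$ of those neighbors.
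2. For each choice put $\mathbf R=\big(\bigcap_{Z\in\mathbf C}(\mathbf N(Z,\mathbf P_Z)\cup\mathbf P_Z)\big)\setminus(\mathbf P\cup\{Y\})$. An intersection over no sets is $\mathbf V$.
3. If $|\mathbf R|>q$ and Query$(Y,\mathbf P,\mathbf R)$ accepts, add $\mathbf R$ to $\mathbf N(Y,\mathbf P)$.

**B. Directing.** Start with $\mathbf U=\mathbf V$. A node $Y\in\mathbf U$ is *removable* if, in the subgraph $K[\mathbf U]$:

* (i) $Y$ has at most $d$ neighbors;
* (ii) $Y$ is not marked for any separated pair of its neighbors;
* (iii) on every path $Y-Z-X$ with $\{X,Y\}$ separated, $Z$ is marked for $\{X,Y\}$.

While a removable node exists, take one, make its neighbors in $K[\mathbf U]$ its parents in $H$, and delete it from $\mathbf U$. The nodes left at the end get no parents.

---

**Figure 1:** The RAC algorithm

### 3.2 STABILITY & COMPLEXITY

**Theorem 1:** Let $G$ have at most $d$ parents per node and degree at most $\Delta$. Let the answers of order at most $d+c$ be $(\gamma,t)$-noisy. For $0<\delta<1$ put

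$$M=2^{\Delta^2+\Delta}\,n^{\Delta+3},\qquad L=\Big\lceil\max\Big\{\frac{2t}{\gamma},\ \frac{2}{\gamma^{2}}\ln\frac M\delta\Big\}\Big\rceil,$$

and let $\binom qc\ge L$. Then RAC reads at most $ML$ answers, all of order at most $d+c$, and runs in time $ML\,n^{O(1)}$. With probability at least $1-\delta$ its output is $(q+d+1)$-accurate.

**Corollary:** Fix $d,\Delta,\gamma$ and let $t=0$. In polynomial time, RAC returns an $h$-accurate DAG with probability at least $1-1/n$, and makes $O(h)$ wrong edges in expectation, in each of the following cases.

* (a) The order is $d+c$ for a fixed $c\ge1$, and $h=O((\log n)^{1/c})$.
* (b) The order is $d+O(\log\log n)$, and $h=O(\log\log n)$.
* (c) The order and $h$ are as in (b), but a test of order $j$ may err with probability up to $1/2-\gamma\beta^{-j}$, for a fixed known $\beta\ge1$.

Case (c) models the curse of dimensionality: the advantage of a test over a coin toss may decay exponentially with its order. The number of available paddings grows fast enough to compensate.

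The degree bound can be dropped at a cost in time, and at no such cost if the errors are purely adversarial.

**Theorem 2:** Let $G$ have at most $d$ parents per node and arbitrary degree.

* (a) For fixed $d,\gamma$ and $t=0$, an $O(\log\log n)$-accurate DAG can be found with probability at least $1-1/n$ in time $n^{O(\log\log n)}$.
* (b) For $\gamma=1/2$ and $\binom qc>2t$, a $(q+d+1)$-accurate DAG can always be found in time $n^{d+c+O(1)}$ from the tests of order at most $d+c$.

For fixed $c$ and $t\ge1$, part (b) holds with $q=O(t^{1/c})$. The adversary may thus falsify $t\binom n2$ answers in all, and still causes only $O(t^{1/c})$ wrong edges.

### 3.3 CORRECTNESS

Throughout, $h=q+d+1$ and $\mathbf A=\mathbf A_h$. Call a vote *sound* if fewer than half of its answers are wrong.

**Lemma 1:** If all its votes are sound, Query$(Y,\mathbf P,\mathbf R)$ accepts if and only if $X\perp Y\mid\mathbf P$ for all $X\in\mathbf R$.

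**Proof:** If all these independencies hold, then by F2 the correct answer to every test read is "independent", and the query accepts.

Otherwise, take a shortest path from $Y$ to $\mathbf R$ that is active given $\mathbf P$, and let $X$ be its end. Initial segments of active paths are active, so no interior node lies in $\mathbf R$. For any $\mathbf W\subseteq\mathbf R\setminus\{X\}$, the non-colliders of the path avoid $\mathbf P\cup\mathbf W$, and its colliders still have descendants in $\mathbf P$. The path is therefore active given $\mathbf P\cup\mathbf W$. Every correct answer in the vote of $X$ is "dependent", and the query rejects. ∎

Stage B needs only three properties of the separated pairs and marks.

* **P1.** No pair adjacent in $G$ is separated.
* **P2.** A common child of $X$ and $Y$ is not marked for $\{X,Y\}$.
* **P3.** If $Y\notin\mathbf A$ and $X\in\mathbf{ND}(Y)\setminus\mathbf{Pa}(Y)$, then $\{X,Y\}$ is separated and all parents of $Y$ are marked for it.

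**Lemma 2:** Suppose that $G$ has degree at most $\Delta$, and that each query accepts exactly when its independencies hold. Then P1–P3 hold after stage A.

**Proof:** At all times, $X\in\mathbf N(Y,\mathbf P)$ implies $X\perp Y\mid\mathbf P$. This gives P1 and P2. By F1 it also gives $\mathbf N(Y,\mathbf{Pa}(Y))\subseteq\mathbf{ND}(Y)\setminus\mathbf{Pa}(Y)$. Call $Y$ *finished* once equality holds. For P3 it suffices to finish every node outside $\mathbf A$.

Let $Y\notin\mathbf A$, and suppose that all its proper descendants are finished at the start of a round. Consider a child $Z$ of $Y$ and a node $X$ not adjacent to $Z$ in $G$. If $X\in\mathbf{ND}(Z)$, the pair is separated because $Z$ is finished. Otherwise $Z\in\mathbf{ND}(X)\setminus\mathbf{Pa}(X)$, and the pair is separated because $X$ is finished. Hence $Z$ has the same neighbors in $K$ as in $G$.

Step A1 therefore enumerates the choice in which $\mathbf P=\mathbf{Pa}(Y)$, the set $\mathbf C$ consists of the children of $Y$, and $\mathbf P_Z=\mathbf{Pa}(Z)$. For this choice

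$$\mathbf R=\Big(\bigcap_{Z\in\mathbf C}\mathbf{ND}(Z)\Big)\setminus(\mathbf{Pa}(Y)\cup\{Y\})=\mathbf{ND}(Y)\setminus\mathbf{Pa}(Y).$$

This set has at least $h-d=q+1$ nodes, so the query is made. It accepts by F1, and $Y$ is finished.

All descendants of a node outside $\mathbf A$ are outside $\mathbf A$. By induction on the length of the longest directed path starting at $Y$, $n$ rounds finish every such node. ∎

**Lemma 3:** If P1–P3 hold, stage B returns an $h$-accurate DAG.

**Proof:** The graph $H$ is acyclic, since every parent is removed after its child or never. By (i) it has at most $d$ parents per node. Fix a topological order of $G$ that begins with $\mathbf A$. By P1 and P3, $K$ agrees with the skeleton of $G$ on every pair not inside $\mathbf A$.

*All nodes outside $\mathbf A$ are removed.* Suppose $\mathbf U\not\subseteq\mathbf A$, and let $Y$ be the last node of $\mathbf U$ in the order. Then $Y\notin\mathbf A$, and its neighbors in $K[\mathbf U]$ are parents of $Y$ in $G$. This gives (i). Property P2 gives (ii), and P3 gives (iii). So $Y$ is removable. The final set $\mathbf U^*$ thus lies in $\mathbf A$, and the skeleton of $H$ is $K$ without the edges inside $\mathbf U^*$.

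*Equivalence.* Let $H'$ consist of the arrows of $H$ inside $\mathbf A$ and the arrows of $G$ into $\mathbf V\setminus\mathbf A$. It is a DAG of the form required by Definition 3, and it has the skeleton of $H$. By F4 it remains to compare paths $X-Z-Y$ whose ends are non-adjacent in $H$. The two graphs agree on those inside $\mathbf A$. For any other such path, the last of its three nodes in the order is outside $\mathbf A$.

Suppose the last node is an end, say $Y$. Then $Z\to Y$ in $H'$, so $Z$ is not a collider in $H'$. By P3, $\{X,Y\}$ is separated and $Z$ is marked for it. By (ii), $Z$ is not removed while both $X$ and $Y$ remain. So $Z$ is not a collider in $H$ either.

Suppose the last node is $Z$. Then $X\to Z\leftarrow Y$ in $G$ and in $H'$. If $\{X,Y\}$ is not separated, both nodes lie in $\mathbf U^*$, so $Z$ is removed before them. If it is separated, then $Z$ is unmarked by P2, and (iii) prevents $X$ or $Y$ from being the first of the three to be removed. As $Z\notin\mathbf A$ is eventually removed, it is the first. In both cases $Z$ is a collider in $H$. ∎

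**Proof of Theorem 1:** Each round has $n$ choices of $Y$, at most $(2n)^\Delta$ choices of $(\mathbf P,\mathbf C)$, and at most $2^{\Delta^2}$ choices of the sets $\mathbf P_Z$. There are $n$ rounds and at most $n$ votes per query. Every run therefore has at most $M$ votes, which gives the bounds on answers and time.

The queries depend on earlier answers, and a test may be read repeatedly. To handle this, consider the *ideal run*, in which each query accepts exactly when its independencies hold. Its votes are determined by $G$ and do not depend on the noise.

Each of these votes reads $L$ distinct tests with the same endpoints. By Hoeffding's inequality, it contains at least $(1-\gamma)L/2$ random flips with probability at most $e^{-\gamma^2L/2}\le\delta/M$. The adversary adds at most $t\le\gamma L/2$ errors. So with probability at least $1-\delta$, all votes of the ideal run are sound.

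On this event, Lemma 1 and induction on the queries show that the actual run coincides with the ideal run. Lemmas 2 and 3 complete the proof. ∎

**Proof of the Corollary:** Take $\delta=1/n$, so that $L=O(\log n)$ in (a) and (b). We use $\binom qc\ge(q/c)^c$. For (a) take $q=\lceil cL^{1/c}\rceil$. For (b) take $c=\lceil\log_2L\rceil$ and $q=2c$.

For (c) let $L_0=2\gamma^{-2}\beta^{2d}\ln(Mn)$, $c=\lceil\log_2L_0\rceil$ and $q=\lceil2\beta^2\rceil c$. Apply Theorem 1 with $\gamma\beta^{-d-c}$ in place of $\gamma$. It requires $L=\lceil\beta^{2c}L_0\rceil$, which is polylogarithmic in $n$, and $\binom qc\ge2^c\beta^{2c}\ge\beta^{2c}L_0$.

A failed run has at most $2dn$ wrong edges, so failures add at most $2d$ to the expectation. ∎

**Proof of Theorem 2:** (a) Replace stage A by running Query on every triple $(Y,\mathbf P,\mathbf R)$ with $|\mathbf P|\le d$ and $|\mathbf R|=q+1$, adding $\mathbf R$ to $\mathbf N(Y,\mathbf P)$ upon acceptance. There are at most $M'=n^{d+q+3}$ votes. Take $c=\lceil2\log_2\log_2n\rceil$, $q=2c$ and $L=\lceil2\gamma^{-2}\ln(nM')\rceil$. For large $n$ we have $L\le2^c\le\binom qc$.

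As above, all votes are sound with probability at least $1-1/n$. Lemma 1 then gives P1 and P2. It also gives P3, because for $Y\notin\mathbf A$ the set $\mathbf{ND}(Y)\setminus\mathbf{Pa}(Y)$ is covered by its subsets of size $q+1$. Apply Lemma 3.

(b) Read all tests of order at most $d+c$. Call a pair separated if more than $t$ of its tests answer "independent". Mark $Z$ for the pair if more than $t$ of those tests have $Z$ in the condition set. At least one of any $t+1$ answers for a pair is correct, so P1 and P2 hold.

For $X,Y$ as in P3, consider the tests $(X,Y\mid\mathbf{Pa}(Y)\cup\mathbf W)$ with $\mathbf W\subseteq\mathbf{ND}(Y)\setminus(\mathbf{Pa}(Y)\cup\{X\})$ and $|\mathbf W|=c$. There are at least $\binom qc>2t$ of them, and by F1 and F2 each has the correct answer "independent". More than $t$ of them keep that answer, which gives P3. Apply Lemma 3. ∎

## 4 LIMITS OF STABILITY

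The following bounds apply to every learner, including randomized learners with unlimited time. By *random errors* we now mean that each answer is flipped independently with probability exactly $1/2-\gamma$.

**Theorem 3:** Fix $d\ge2$, $c\ge1$ and $0<\gamma<1/2$. For every learner and all large $n$, some DAG with at most $d$ parents per node and degree at most $2d$ makes the expected number of wrong edges

* (a) $\Omega(n)$, under random errors and tests of order at most $d$;
* (b) $\Omega(\min\{n,t^{1/c}\})$, under $t\ge\binom{d+2}2(d+6)^c$ adversarial errors per pair and tests of order at most $d+c$;
* (c) $\Omega((\log n)^{1/(c+3)})$, under random errors and tests of order at most $d+c$;
* (d) $\Omega(\log\log n)$, under random errors and tests of all orders.

The proofs use the standard hypercube and second-moment methods [Tsybakov, 2009].

### 4.1 AMBIGUOUS ANCESTOR SUB-STRUCTURES

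A *gadget* has $d+5$ nodes. Its *core* consists of a complete DAG $\mathbf B$ on $d-1$ nodes and three nodes $X,Y,Z$, each a child of all of $\mathbf B$. In type 0 we add $Z\to X$ and $Z\to Y$. In type 1 we add $Y\to X$ and $Y\to Z$. The other three nodes are a common child $E_1$ of $X,Y$, a common child $E_2$ of $X,Z$, and a common child $F$ of $E_1,E_2$. The pair $\{X,Z\}$ is adjacent only in type 0. Both types have the same moral graph, in which the core is complete.

Take $m\le n/(d+6)$ gadgets, with last nodes $F_1,\dots,F_m$. Put the remaining nodes on a directed path $J_1\to J_2\to\cdots$ and add $F_i\to J_i$ for $i\le m$. Each node has at most $d$ parents and degree at most $d+2\le2d$. Each $F_i$ has fewer than $\nu=m(d+6)$ non-descendants.

**Lemma 4:** Suppose that changing the type of gadget $i$ changes the correct answer to a test. Then the test involves no descendant of $F_i$, both endpoints lie in gadget $i$, and the condition set contains at least $d$ nodes of gadget $i$.

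**Proof:** If the test involves a descendant of $F_i$, its moral graph includes the whole gadget and is the same for both types. Otherwise its moral graph has no edge between gadget $i$ and the rest. The type can then matter only if both endpoints lie in the gadget.

Suppose they do, and that the condition set $\mathbf S$ contains fewer than $d$ nodes of the gadget. The only non-adjacent pair of the core has $d$ common parents, one of which is outside $\mathbf S$. So any two core nodes of the moral graph that are outside $\mathbf S$ remain connected after $\mathbf S$ is de-leted. The endpoints are therefore separated exactly when one of them is $E_1$ or $E_2$ and has both parents in $\mathbf S$. This condition does not depend on the type. ∎

**Proof of Theorem 3(a) and (b):** Choose the types independently and uniformly. By Lemma 4, the answers for a given pair depend at most on the type of the gadget containing that pair. Among its tests of order at most $d+c$, at most $\binom{d+2}2\nu^c$ depend on that type. This count also holds for $c=0$.

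For (b), take the largest $m\le n/(d+6)$ with $\binom{d+2}2\nu^c\le t$. It is $\Omega(\min\{n,t^{1/c}\})$. Whatever the types, the adversary can present the correct answers of the DAG in which all gadgets have type 0. The learner then misjudges the pair $\{X,Z\}$ of each gadget with probability $1/2$.

For (a), take $m=\lfloor n/(d+6)\rfloor$. Changing one type changes at most $\Lambda=\binom{d+4}2\binom{d+2}2$ correct answers of order at most $d$. The two distributions of noisy answers can thus be coupled to coincide with probability at least $(1-2\gamma)^\Lambda$. Each pair $\{X,Z\}$ is misjudged with probability at least half of this constant. ∎

### 4.2 A HIDDEN ANCESTOR SUB-STRUCTURE

For the remaining bounds we build a network with many identical branches, any one of which could be the top.

Let $r=(d+1)s+2$ for an integer $s\ge1$. A *branch* has nodes $V_1,\dots,V_r$, two of which are adjacent when their indices differ by at most $d$. Take $b=\lfloor n/(r+1)\rfloor$ branches. Put the other nodes on a path $J_1-J_2-\cdots$, and join the node $V_r$ of branch $j$ to $J_j$. All degrees are at most $2d$.

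Define $G_j^0$ by directing branch $j$ toward increasing indices and on into $J_j$. Direct the path away from $J_j$, and direct every other branch away from the path, toward decreasing indices. These DAGs have at most $d$ parents per node and no V-structures. By F4 they all have the same correct answers, which we call the *null* answers.

Let $I=\{d+1,2(d+1),\dots,s(d+1)\}$. Obtain $G_j$ from $G_j^0$ by deleting, in branch $j$, the $s$ arrows $V_i\to V_{i+1}$ with $i\in I$.

**Lemma 5:** Suppose that the correct answer to a test in $G_j$ differs from the null answer. Then all nodes of the test lie in branch $j$, and for some $i\in I$ they include the $d$ nodes $V_{i-d+1},\dots,V_{i-1},V_{i+1}$.

**Proof:** For $i\in I$, the nodes $V_i$ and $V_{i+1}$ have the common child $V_{i+2}$. Hence, whenever $l-1\notin I$, the ancestors of $V_l$ in $G_j$ are $V_1,\dots,V_l$, and moralization restores every deleted edge among them. This applies to $V_r$, which is an ancestor of every node outside the branch. So a test has the same moral graph in $G_j$ and $G_j^0$, unless it lies inside the branch and its last node is $V_{i+1}$ for some $i\in I$.

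In that case its moral graph in $G_j^0$ is the branch restricted to $V_1,\dots,V_{i+1}$. In $G_j$ the edge $V_iV_{i+1}$ is missing from this graph. If the test does not involve $V_i$, the node $V_i$ is missing as well.

Suppose some $V_a$ with $i-d+1\le a\le i-1$ is not a node of the test. In the first graph, $V_a$ is adjacent to $V_i$ and to every other neighbor of $V_i$. Any path that uses the missing edge or node can be rerouted through $V_a$, so the two answers agree. ∎

**Proof of Theorem 3(c) and (d):** By Lemma 5, the sets of tests on which the graphs $G_j$ differ from the null answers are pairwise disjoint. Let $\Lambda$ bound their sizes. For tests of all orders we may take $\Lambda=r^22^r$. For order at most $d+c$, a differing test has at most $c+2$ nodes besides the $d$ nodes in the lemma, so we may take $\Lambda=O(r^{c+3})$.

Let $\mathbb P_0$ be the distribution of the noisy null answers. Let $\bar{\mathbb P}$ be the average over $j$ of the distributions of the noisy answers under $G_j$. One differing answer has $\chi^2$-divergence $\eta=16\gamma^2/(1-4\gamma^2)$. By disjointness, the $b$ likelihood ratios are independent under $\mathbb P_0$. Each has mean 1 and second moment at most $(1+\eta)^\Lambda$. Therefore

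$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\frac{(1+\eta)^\Lambda}{b}.$$

The right side is at most 1 for a suitable $s=\Theta((\log n)^{1/(c+3)})$ in case (c), and for a suitable $s=\Theta(\log\log n)$ in case (d). The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is then at most $1/2$.

Consider the event that the learned skeleton differs from that of $G_1^0$ in fewer than $s/2$ edges. If it has probability at most $3/4$ under $\mathbb P_0$, the expected number of wrong edges for $G_1^0$ is at least $s/8$. Otherwise it has probability at least $1/4$ under some $G_j$. On this event the learner has more than $s/2$ wrong edges for $G_j$, so the expectation is again at least $s/8$. ∎

## 5 DISCUSSION

Under independent test errors, the optimal stability of learning bounded-degree BNs is $\Theta(\log\log n)$ wrong edges, and it is attained in polynomial time. Errors need not spread from ancestors to descendants. They can be confined to one small autonomous sub-structure, outside which every compelled arrow is correct.

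The results also qualify the preference for small condition sets. Order $d$ suffices when all answers are right, but under a constant error rate it leaves linearly many wrong edges in the worst case. One more conditioning variable reduces this to a logarithmic number. Larger sets help further, even when the reliability of a test decays exponentially with its order.

The guarantees concern a model of test errors and are not sample-size bounds. The upper bounds use independence only among tests with the same endpoints, but tests computed from a single sample need not have even this property. In particular, a weak edge that nearly all tests miss is not covered. The parameters $d,\Delta,\gamma,t$ are supplied to the learner, and hidden variables are excluded.

Two questions remain open. For fixed $c$, the optimal exponent of $\log n$ lies between $1/(c+3)$ and $1/c$, and we have not determined it. We also do not know whether Theorem 2(a), which allows unbounded degree, can be achieved in polynomial time.
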